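\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mb}{\mathbb}

\title{The Problem of Convergence in Analogical Inductive Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huttegger has derived from symmetry postulates an inductive logic in which observations of one type bear permanently on predictions about analogous types. We ask whether an agent who adopts this logic assigns probability one to the convergence of her predictions. For finitely many types and mutual analogies, we show that she does so for every order of the types if and only if analogy is transitive. When the graph of analogies is connected and has diameter $D\geq 2$, we determine how evenly the types have to be sampled. A nondecreasing bound $R(n)$ on the ratio between the sample sizes of analogous types guarantees almost sure convergence if and only if $\sum_n 1/(nR(n)^{D-1})=\infty$. When the sum is finite, we construct an order that obeys the bound and along which, with probability one, the relative frequencies of some type have no limit. Three types suffice for this, and all of Huttegger's postulates can be retained.
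\end{abstract}

\section{Introduction}

The inductive logics of Johnson, Carnap and de Finetti come with an assurance about the long run. An agent who judges her observations to be exchangeable, or partially exchangeable, is certain that relative frequencies will settle down and that her predictions will settle down with them. Huttegger \cite{Huttegger2016} weakened partial exchangeability in order to make room for analogies whose influence does not fade, and he derived a new rule of succession from the weaker symmetry. In this paper I determine, for mutual analogies, how much of the classical assurance can be added to his result. All of it can be added when there are two types of observations. With three or more types it can be lost completely, and there is an exact boundary between the two possibilities. I recall Huttegger's logic in \S\ref{logic} and discuss earlier work on convergence in \S\ref{problem}. The results are stated in \S\ref{results}. The positive result is proved in \S\ref{converge}, and the example showing that it cannot be improved is constructed in \S\ref{example}.

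\section{Huttegger's Inductive Logic} \label{logic}

Each trial has an outcome $X_n$ and a type $Y_n$. The type might be the dose of a drug, and the outcome the patient's response. There are finitely many outcomes, at least two, and there is a finite set $T$ of $r$ types. Let $N_s(n)$ be the number of trials of type $s$ among the first $n$, and let $N_{is}(n)$ be the number of these that had outcome $i$. Write ${\bf X}_n$ and ${\bf Y}_n$ for the first $n$ outcomes and types.

In the Johnson--Carnap system \cite{Carnap1980,Zabell1982}, applied to each type separately, predictions for a type use only its own counts. Huttegger's rule uses the counts of other types as well:
\begin{equation} \label{rule}
\mb P[X_{n+1}=i \mid {\bf X}_n,{\bf Y}_n,Y_{n+1}=s] = p_{is}(n) := \frac{\alpha_{is}+\sum_t \beta_{st}N_{it}(n)}{M_s(n)},
\end{equation}
where
$$
M_s(n)=\alpha_s+\sum_t\beta_{st}N_t(n), \qquad \alpha_s=\sum_i\alpha_{is}.
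$$
The prior weights $\alpha_{is}$ are positive, the analogy parameters $\beta_{st}$ are nonnegative, and $\beta_{ss}=1$. Theorem 1 of \cite{Huttegger2016} derives \eqref{rule} for two types, with $\beta_{12}=\beta$ and $\beta_{21}=\gamma$. The extension to finitely many types is in \cite{Huttegger2019}.\footnote{The derivation assumes that there are at least three outcomes and that trials within a type are not independent. I start from the rule itself, so the derivation is not used below.}

The derivation rests on four postulates. Every finite history has positive probability (regularity). The prediction of $i$ for a given type depends only on the counts $N_{it}$ and $N_t$ (modified sufficientness). Later types carry no information about the next outcome. Finally, there is {\it generalized partial exchangeability}. Given the past and the types, it allows us to swap the outcomes of two consecutive trials of the same type without changing the probability. It also allows us to swap two outcomes of the same type across one intervening trial, provided that the intervening outcome differs from both.

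The rule does not say how types are chosen. I call an infinite sequence $y=(y_1,y_2,\hdots)$ of types an {\it order}. A fixed order together with \eqref{rule} determines the law of the outcomes. The types may also be random, and they may even be chosen in the light of earlier outcomes. In every case, `almost surely' will refer to a law that satisfies \eqref{rule}, that is, to the agent's own probabilities.

\section{The Problem of Convergence} \label{problem}

Discussions of analogy in the long run have concentrated on Reichenbach's axiom, which asks predictions to approach limiting relative frequencies whenever these exist. Spohn \cite{Spohn1981} objected to analogical methods that violate the axiom. Huttegger accepts the violation and describes his predictions as tending to a weighted average of the frequencies of the different types. Both positions concern sequences that have limiting frequencies. There is a prior question, which is not taken up in \cite{Huttegger2016}: does the agent expect to see such a sequence?

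Under partial exchangeability she does. If the order is fixed and contains each type infinitely often, this follows from de Finetti's representation theorem \cite{Finetti1938}, however unevenly the types are sampled. Fortini, Petrone and Sporysheva \cite{Fortini2018} obtain convergence from a weaker condition, under which the predictions for each type form a martingale. The rule \eqref{rule} does not have this property, since a trial of type $t$ is expected to move the predictions for analogous types toward those for $t$.

Rules like \eqref{rule} have been studied as systems of interacting P\'olya urns \cite{Aletti2017,DaiPra2014,Hayhoe2018,Kaur2019}. The typical finding is that connected urns converge to a common random limit. Aletti, Crimaldi and Ghiglietti \cite{Aletti2022} give necessary and sufficient conditions for this in a general network model. They also find a regime without convergence, which requires a periodic interaction matrix and reinforcement weights that do not tend to zero. In all these models every urn is sampled at every step. Huttegger's agent sees one type at a time, and the order will turn out to matter.

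The closest precedent for our results comes from the theory of consensus. Hendrickx and Tsitsiklis \cite{Hendrickx2013} prove convergence for deterministic averaging systems in which the influences in the two directions across each cut of the network have a bounded ratio. Martin and Girard \cite{Martin2013} let the ratio grow. Under a connectivity assumption they prove consensus if a certain series diverges, whose terms are the ratio raised to the power $-\lfloor r/2\rfloor$, where $r$ is the number of agents. They prove that the condition is tight in an example with three agents, the middle one being pulled back and forth by the other two, and they give numerical evidence for a larger example.

Our criterion has a similar form, and our example with three types follows the same pattern as theirs. But their hypothesis constrains influences at each instant, whereas on a single trial of \eqref{rule} all influence runs in one direction. We shall constrain only the accumulated sample sizes. The exponent then depends on the diameter of the network, it is exact for every network of the kind considered, and the failure of convergence has probability one.

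\section{Intransitive Analogies and Balanced Orders} \label{results}

I assume throughout that analogies are {\it mutual}: $\beta_{st}>0$ if and only if $\beta_{ts}>0$. The two parameters need not be equal. Write $s\sim t$ if they are positive, so that in particular $s\sim s$. The relation $\sim$ defines the {\it analogy graph} on $T$. Let $d(s,t)$ be the distance in this graph and, if the graph is connected, let $D$ be its diameter. Huttegger's two types with $\beta,\gamma>0$ have $D=1$.

Analogy is often not transitive. A low dose resembles a medium dose and a medium dose resembles a high one, yet we may judge the two extremes to have no direct bearing on each other. In this case $D=2$. It is not hard to see informally what can go wrong. If the medium dose is tried comparatively rarely, then the low and the high dose behave almost like independent P\'olya urns and acquire different limits. Predictions for the medium dose lean toward whichever extreme has been tried more often, so they can be moved back and forth by the order of the trials.

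To say how much unevenness this takes, let $R:\mb N\to[1,\infty)$ be nondecreasing. Call an order {\it $R$-balanced} if, for all sufficiently large $n$,
$$
N_s(n)\leq R(n)\,N_t(n) \quad\text{whenever } s\sim t.
$$
Everything depends on the series
\begin{equation} \label{series}
\sum_{n=1}^\infty \frac{1}{n\,R(n)^{D-1}}.
\end{equation}

\begin{theorem} \label{positive}
Suppose that analogies are mutual and the analogy graph is connected. Let $\mb P$ be any law satisfying \eqref{rule}; types may depend on earlier outcomes.
\begin{itemize}
\item[(a)] If $D\leq 1$, then almost surely each $p_{is}(n)$ converges to a limit $\theta_i$ that does not depend on $s$, and $N_{is}(n)/N_s(n)\to\theta_i$ for each type $s$ that occurs infinitely often.
\item[(b)] If $D\geq 2$ and \eqref{series} diverges, the same conclusion holds almost surely on the event that $Y_1,Y_2,\hdots$ is $R$-balanced.
\end{itemize}
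\end{theorem}

\begin{theorem} \label{negative}
Suppose that analogies are mutual, the analogy graph is connected with $D\geq 2$, and \eqref{series} converges. Then there is an $R$-balanced order $y$, containing each type infinitely often, with the following property. If the types follow $y$, or any fixed order that differs from $y$ in finitely many places, then almost surely there is for each outcome $i$ a type $s$ such that neither $N_{is}(n)/N_s(n)$ nor $p_{is}(n)$ converges.
\end{theorem}

The boundary does not depend on the prior weights or on the sizes of the positive analogy parameters. If $R(n)$ grows like $(\log n)^a$, convergence is guaranteed exactly when $a\leq 1/(D-1)$. For the three doses, the sample sizes of neighboring doses may safely differ by a factor of $\log n$. A factor of $(\log n)^{1+\varepsilon}$ is enough to make the agent certain that some relative frequency will fluctuate forever.

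Along a fixed order, the components of a disconnected graph evolve separately. Since $\sim$ is transitive just in case each component has diameter at most one, we get the following.

\begin{corollary}
For mutual analogies, the predictive probabilities \eqref{rule} converge almost surely along every fixed order if and only if $\sim$ is transitive.
\end{corollary}

A fixed order violates regularity, but this is easily repaired.

\begin{corollary}
Under the hypotheses of Theorem \ref{negative} there is a law that satisfies \eqref{rule} and all four postulates of \S\ref{logic}, and under which, almost surely, the types are $R$-balanced and some relative frequency $N_{is}(n)/N_s(n)$ has no limit.
\end{corollary}

\begin{proof}
Choose the types first and independently, with $Y_n=y_n$ with probability $1-2^{-n}$ and $Y_n$ uniform on $T$ otherwise. Then generate the outcomes by \eqref{rule}. The first three postulates are immediate. For the fourth, we need only consider a swap of two distinct outcomes, in which case all outcomes in the block of two or three trials are distinct. Their numerators in \eqref{rule} are then those that held before the block, and the denominators depend only on the types. So the swap leaves the product unchanged. By the Borel--Cantelli lemma, the types almost surely differ from $y$ in only finitely many places. We shall see in \S\ref{example} that all such orders are $R$-balanced, and Theorem \ref{negative} applies to each of them.
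\end{proof}

\section{Convergence Along Balanced Orders} \label{converge}

Fix an outcome $i$. Write $p_s(n)$ for $p_{is}(n)$, write $p(n)$ for the vector of these numbers, and let $\xi_n$ be the indicator of $X_n=i$. Vectors carry the maximum norm. The letters $C$ and $c$ denote positive constants that may change from line to line.

If trial $n+1$ has type $t$, define a vector $g(n)$ and a stochastic matrix $W_n$ by
\begin{equation} \label{gain}
g_s(n)=\frac{\beta_{st}}{M_s(n+1)}\leq\frac{1}{N_t(n+1)}, \qquad (W_nx)_s=x_s+g_s(n)(x_t-x_s).
\end{equation}
By \eqref{rule}, $p_s(n+1)=p_s(n)+g_s(n)(\xi_{n+1}-p_s(n))$. Equivalently,
\begin{equation} \label{recursion}
p(n+1)=W_np(n)+g(n)\big(\xi_{n+1}-p_t(n)\big).
\end{equation}
A {\it mean path from time $m$} is a sequence with $x(m)\in[0,1]^T$ and $x(n+1)=W_nx(n)$ for $n\geq m$.\footnote{Each $W_n$ is a broadcast step of the kind used in the gossip algorithms of \cite{Aysal2009}, except that its weights are determined by the earlier types.} Summing the recursion gives
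\begin{equation} \label{average}
M_s(n)x_s(n)=M_s(m)x_s(m)+\sum_{l=m}^{n-1}\beta_{sY_{l+1}}\,x_{Y_{l+1}}(l).
\end{equation}
The first lemma reduces Theorem \ref{positive} to a statement about mean paths.

\begin{lemma} \label{noise}
Let $S_t(n)$ be the sum of $\xi_{l+1}-p_t(l)$ over all $l<n$ with $Y_{l+1}=t$. Almost surely, $S_t(n)=O(N_t(n)^{2/3})$ for all $t$, and there are mean paths $x^m$ from time $m$ such that
$$
\lim_{m\to\infty}\limsup_{n\to\infty}|p_s(n)-x^m_s(n)|=0
$$
for every $s$ with $M_s(n)\to\infty$.
\end{lemma}

\begin{proof}
Dividing the term with index $l$ in $S_t$ by $N_t(l+1)^{2/3}$ yields a martingale that is bounded in $L^2$. It converges almost surely, and Kronecker's lemma gives the first assertion.

Put $q_s(n)=p_s(n)-\sum_t\beta_{st}S_t(n)/M_s(n)$. This is \eqref{rule} with each indicator replaced by its predicted value, so $q_s(n)\in[0,1]$. By the first assertion, $|p_s(n)-q_s(n)|\leq CM_s(n)^{-1/3}$ with a random constant $C$. If trial $n+1$ has type $t$, then
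$$
q(n+1)=W_nq(n)+g(n)\big(p_t(n)-q_t(n)\big).
$$
By \eqref{gain}, the last term has norm at most $CN_t(n+1)^{-4/3}$, and these bounds have a finite sum over all trials. Let $x^m$ be the mean path with $x^m(m)=q(m)$. Stochastic matrices do not increase the norm, so $\sup_{n\geq m}\|q(n)-x^m(n)\|$ is bounded by a tail of that sum.
\end{proof}

The difficulty with mean paths is that a type may remain unobserved while the others accumulate many times their earlier data. We get around this by comparing trials according to their positions within their own types.

\begin{lemma} \label{consensus}
If $D\geq2$, the series \eqref{series} diverges, and the order is $R$-balanced, then every type occurs infinitely often and every mean path converges to a vector with equal coordinates.
\end{lemma}

\begin{proof}
Let $x$ be a mean path from time $m$. By restarting it later, we may assume that the balance inequalities hold from time $m$ on. Constants in this proof may depend on $m$, but not on the integer $K$ introduced next.

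{\it Step 1: good scales.} For an integer $K$ write $\rho=R(K^2)$, and call $K$ {\it good} if $\rho^D\leq\sqrt K$. Grouping the terms of \eqref{series} between consecutive squares shows that $\sum_K 1/(KR(K^2)^{D-1})=\infty$. The $K$ that are not good contribute at most $\sum_K K^{-1-(D-1)/(2D)}<\infty$. Hence
\begin{equation} \label{good}
\sum_{K\text{ good}}\frac{1}{K\,R(K^2)^{D-1}}=\infty.
\end{equation}
Let $K$ be good and large. At time $K^2$ some type has occurred at least $K^2/r$ times, so every type has occurred at least $K^2/(r\rho^D)>K$ times. Thus all types occur infinitely often. Moreover, $N_t(n)\leq K$ implies $n<K^2$. So for $n\geq m$ and $s\sim t$,
\begin{equation} \label{local}
N_t(n)\leq K \quad\text{implies}\quad N_s(n)\leq\rho N_t(n).
\end{equation}

{\it Step 2: nested intervals.} Denote the $j$th trial of type $t$ by $(t,j)$, and call $j$ its {\it rank}. If this is trial number $l+1$, with $l\geq m$, its {\it value} is $x[t,j]=x_t(l)$. All trials of rank greater than $J=\max_tN_t(m)$ have values. By \eqref{average}, $x[s,k]$ is a weighted average of $x_s(m)$, with weight $M_s(m)$, and of the values of the trials $(t,j)$ between time $m$ and $(s,k)$, with weights $\beta_{st}$.

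For any integers $k>K\geq J$, let $x^K[s,k]$ be this average with the trials of rank greater than $K$ left out. For fixed $K$ these truncated averages take finitely many values. Let $a_K$ be the least of them and $b_K$ the greatest. By induction on time, every trial of rank greater than $K$ has its value in $[a_K,b_K]$. Also, $x^{K+1}[s,k]$ is an average of $x^K[s,k]$ and values of trials of rank $K+1$. Therefore the intervals $[a_K,b_K]$ are nested. Their lengths $\omega_K$ decrease to a limit $\omega$. If $\omega=0$, the values converge to a single number, and by \eqref{average} so do all the $x_s(n)$. It remains to prove that $\omega=0$.

For $j>J$ and real $L$, put
\begin{gather*}
e_t(j)=x[t,j]-a_{j-1}\geq0, \qquad H_t(L)=\sum_{J<j\leq L}e_t(j),\\
\Delta_K=1+\sum_{J<j\leq K}(\omega_{j-1}-\omega_K).
\end{gather*}
We have $\Delta_K\leq1+\sum_{J<l\leq K}l(\omega_{l-1}-\omega_l)$ and $\sum_{K\geq l}K^{-2}\leq 2/l$. It follows that
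\begin{equation} \label{defect}
\sum_{K>J}\Delta_K/K^2<\infty.
\end{equation}

{\it Step 3: values near the lower endpoint.} From now on $K$ is good and large. Let $J\leq k'\leq K$ and $k>k'$. Subtract $a_{k'}$ from each term of the average $x[s,k]$, or of $x^{k'}[s,k]$, and form the weighted sum without normalizing. The initial term and the trials of rank at most $J$ contribute at least $-C$. Trials of rank greater than $k'$ make nonnegative contributions. A trial $(t,j)$ with $J<j\leq k'$ contributes $\beta_{st}$ times
$$
e_t(j)-(a_{k'}-a_{j-1})\geq e_t(j)-(\omega_{j-1}-\omega_K).
$$
Consequently, if $t\sim s$, $L'\leq k'$, and at least $L'$ trials of type $t$ precede $(s,k)$, then
\begin{equation} \label{basic}
\text{the weighted sum is at least }\ \beta_{st}H_t(L')-C\Delta_K.
\end{equation}

We apply this twice. First, take $k'=K$ and a trial $(u,k)$ with $x^K[u,k]=a_K$. The truncated weighted sum is zero. By \eqref{local}, at least $K/\rho$ trials of each type $t\sim u$ precede $(u,k)$. Hence
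\begin{equation} \label{first}
H_t(K/\rho)\leq C\Delta_K \quad\text{for } t\sim u.
\end{equation}
Second, let $s$ be any type and let $\max(12,2J)\leq L\leq K$. There are at least $L/3$ integers $k$ in $[L/2+1,L]$, so one of them has $e_s(k)\leq3H_s(L)/L$. Take this $k$ and $k'=k-1$. The full weighted sum equals $M_se_s(k)$, where $M_s$ is evaluated just before the trial $(s,k)$. At that time $N_s=k-1\geq L/2$. By \eqref{local} we then have $M_s\leq C\rho L$, and $N_t\geq L/(2\rho)$ for $t\sim s$. So \eqref{basic} gives
\begin{equation} \label{step}
H_t\big(L/(2\rho)\big)\leq C\big(\rho H_s(L)+\Delta_K\big) \quad\text{for } t\sim s.
\end{equation}
If, in addition, $N_t$ reaches the level $L/2$ no later than $N_s$ does, the same argument gives
\begin{equation} \label{halfstep}
H_t(L/2)\leq C\big(\rho H_s(L)+\Delta_K\big).
\end{equation}

Let $h=\lfloor D/2\rfloor$ and $L_j=K/(2\rho)^j$. Since $K$ is good, $L_j\geq2^{-D}\sqrt K$ for $j\leq h$. Starting from \eqref{first}, we use \eqref{step} $h-1$ times, recalling that $s\sim s$. This gives
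\begin{equation} \label{ball}
H_t(L_h)\leq C\rho^{h-1}\Delta_K \quad\text{whenever } d(u,t)\leq h.
\end{equation}

{\it Step 4: meeting in the middle.} Let $v$ be the type of a trial whose truncated average is $b_K$, and put $H'_t(L)=\sum_{J<j\leq L}(b_{j-1}-x[t,j])$. Applying Step 3 to $1-x$ gives \eqref{halfstep} and \eqref{ball} for $H'$, with $v$ in place of $u$. For every type $t$ and all large $L$,
\begin{equation} \label{gap}
H_t(L)+H'_t(L)=\sum_{J<j\leq L}\omega_{j-1}\geq\omega L/2.
\end{equation}
If $D=2h$, some type $t$ lies within distance $h$ of both $u$ and $v$. Then \eqref{ball} and \eqref{gap} yield $\omega L_h\leq C\rho^{h-1}\Delta_K$.

If $D=2h+1$, there are $s\sim t$ with $d(u,s)\leq h$ and $d(v,t)\leq h$. By the symmetry between $H$ and $H'$, we may suppose that $N_t$ reaches $L_h/2$ no later than $N_s$. Then \eqref{halfstep} and \eqref{ball} bound both $H_t(L_h/2)$ and $H'_t(L_h/2)$ by $C\rho^h\Delta_K$. Hence $\omega L_h\leq C\rho^h\Delta_K$.

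In either case,
$$
\frac{\omega}{K\rho^{D-1}}\leq C\,\frac{\Delta_K}{K^2}.
$$
Summing over all large good $K$, and comparing \eqref{good} with \eqref{defect}, we get $\omega=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{positive}]
If $D\leq1$, then $M_s(n)\to\infty$ and $g_s(n)\geq c/(n+1)$ for all $s$. The intervals $[\min_sx_s(n),\max_sx_s(n)]$ of a mean path are nested, and $W_n$ multiplies their length by at most $1-c/(n+1)$. So every mean path converges to a vector with equal coordinates. In case (b), Lemma \ref{consensus} gives the same conclusion and shows that $M_s(n)\to\infty$. By Lemma \ref{noise}, the $p_s(n)$ then converge to a common limit. Since $S_t(n)=o(N_t(n))$ when $N_t(n)\to\infty$, the relative frequencies converge to it as well.
\end{proof}

\section{An Order Without Limiting Frequencies} \label{example}

Suppose now that $D\geq2$ and that \eqref{series} converges. Fix types $u$ and $v$ with $d(u,v)=D$. We sample a type less often the farther it is from these two, which keeps the predictions for $u$ and $v$ apart. On rare occasions we let $v$ extend its influence up to a neighbor of $u$.

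We first replace $R$ by a more regular sequence. Let $\kappa=1.05^{1/D}$ and
$$
\rho_k=\tfrac16\min_{1\leq j\leq k}\kappa^{k-j}R(2^{j-1}).
$$
Then $\rho_k\leq\rho_{k+1}\leq\kappa\rho_k$ and $6\rho_k\leq R(2^{k-1})$. Furthermore, $\rho_k^{-(D-1)}\leq C\sum_{j\leq k}\kappa^{j-k}R(2^{j-1})^{-(D-1)}$. By Cauchy's condensation test applied to \eqref{series},
\begin{equation} \label{summable}
\sum_k\rho_k^{-(D-1)}<\infty.
\end{equation}
In particular $\rho_k\to\infty$. We use only those $k$ for which $\rho_k\geq2$.

Next we choose numbers $\lambda_k$ with $1\leq\lambda_k\leq\rho_k^{D-3/2}$. They equal $1$ except during infinitely many disjoint {\it excursions}. In an excursion we put $\lambda_{k+1}=\min(1.1\lambda_k,\rho_{k+1}^{D-3/2})$ until the upper bound is reached, and then $\lambda_{k+1}=\max(\lambda_k/1.1,1)$ until we are back at $1$. The upper bound grows by a factor of at most $1.05$ per step, so an excursion that starts at $k$ has length $O(\log\rho_k)$. We can therefore space the excursions so widely that
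\begin{equation} \label{sparse}
\sum_{k:\,\lambda_k>1}\rho_k^{-1/2}<\infty.
\end{equation}
Call $k$ {\it ordinary} if $\lambda_k=1$, and a {\it peak} if $\lambda_k=\rho_k^{D-3/2}$.

Now put
$$
w_s(k)=2^k\max\big(\rho_k^{-d(u,s)},\ \lambda_k\rho_k^{-d(v,s)}\big).
$$
Observe that $w_u(k)=2^k$ and that $1.5\leq w_s(k+1)/w_s(k)\leq2.2$. The order $y$ consists of consecutive {\it epochs}. Epoch $k$ brings the total number of trials of each type $s$ to $\lceil w_s(k)\rceil$, and its trials may be arranged in any way. Let $\tau_k$ be the time at which it ends.

For the rest of this section, fix an order that differs from $y$ in at most finitely many places, and take all epochs to be sufficiently late. At least a quarter of the trials of each type up to time $\tau_k$ lie in epoch $k$, and
\begin{equation} \label{counts}
w_s(k)/3\leq N_s(n)\leq2w_s(k) \quad\text{for } \tau_{k-1}\leq n\leq\tau_k.
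\end{equation}
For $s\sim t$ we have $w_s(k)\leq\rho_kw_t(k)$, and so $N_s(n)\leq6\rho_kN_t(n)$ in this range. Since $n\geq2^{k-1}$, the order is $R$-balanced.

If $s$ is $u$ or $v$, then $w_t(k)\leq\rho_k^{-1/2}w_s(k)$ for every $t\sim s$ other than $s$. Hence
\begin{equation} \label{leak}
\sum_{\substack{\tau_{k-1}\leq n<\tau_k\\ Y_{n+1}\neq s}}g_s(n)\leq C\rho_k^{-1/2} \quad\text{for } s\in\{u,v\}.
\end{equation}
These bounds need not be summable in $k$. But most of what $u$ receives from its neighbors came from $u$ in the first place, and the next lemma shows that the net effect is small.

\begin{lemma} \label{separate}
There are numbers $\eta_k\to0$ such that every mean path from time $\tau_k$ satisfies $|x_s(n)-x_s(\tau_k)|\leq\eta_k$ for $s\in\{u,v\}$ and all $n\geq\tau_k$.
\end{lemma}

\begin{proof}
Consider a run of ordinary epochs $k_0,\hdots,k_1$. Put $m=\tau_{k_0-1}$ and $\Sigma=\sum_{k=k_0}^{k_1}\rho_k^{-(D-1)}$. I claim that throughout the run
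\begin{equation} \label{run}
|x_s(n)-x_s(m)|\leq C(\rho_{k_0}^{-1}+\Sigma) \quad\text{for } s\in\{u,v\},
\end{equation}
where $C$ does not depend on the run or the path. By \eqref{leak}, an epoch $l$ that is not ordinary moves $x_u$ and $x_v$ by at most $C\rho_l^{-1/2}$. Every maximal run after time $\tau_k$, except perhaps the first, is preceded by such an epoch. So the claim proves the lemma with
$$
\eta_k=C\Big(\rho_k^{-1}+\sum_{l>k}\rho_l^{-(D-1)}+\sum_{l>k,\ \lambda_l>1}\rho_l^{-1/2}\Big),
$$
which tends to zero by \eqref{summable} and \eqref{sparse}.

The types $u$ and $v$ play the same role in ordinary epochs, and $1-x$ is also a mean path. It therefore suffices to bound the increase of $\mu(n)=\max_{m\leq l\leq n}x_u(l)$. Let {\it layer} $j$ consist of the types at distance $j$ from $u$, and put $h=\lfloor(D-1)/2\rfloor$. In an ordinary epoch, $w_s(k)=2^k\rho_k^{-j}$ in each layer $j\leq h$, and $w_s(k)\leq2^k\rho_k^{-(D-1-h)}$ in layer $h+1$.

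Let $E_j(k)$ be the largest value of $(x_s(n)-\mu(n))^+$ for $s$ in layer $j$ and $\tau_{k-1}\leq n\leq\tau_k$. Then $E_0(k)=0$ and $E_j(k)\leq1$. Put
$$
V_0=0,\qquad V_j=\sum_{k=k_0}^{k_1}\rho_k^{-(2j-1)}E_j(k)\quad(1\leq j\leq h),\qquad V_{h+1}=\Sigma.
$$
Only trials in layer $1$ can raise $\mu$. In epoch $k$ each of them raises it by at most $g_u(n)E_1(k)$, and their weights $g_u(n)$ add up to at most $C/\rho_k$. So the total increase of $\mu$ is at most $CV_1$. If $h=0$, that is, if $D=2$, this proves \eqref{run}.

Otherwise let $1\leq j\leq h$, and let $s$ be in layer $j$. Since $s$ has a neighbor in layer $j-1$, we have $M_s(n)\geq c2^k\rho_k^{-(j-1)}$ during epoch $k$. We also have $M_s(m)\leq C2^{k_0}$. Subtract $M_s(n)\mu(n)$ from both sides of \eqref{average}. Using \eqref{counts} and the monotonicity of $\mu$, we obtain
\begin{align*}
\rho_k^{-(j-1)}E_j(k)\leq C2^{k_0-k}+C\sum_{l=k_0}^k2^{l-k}\Big[&\rho_l^{-(j-1)}E_{j-1}(l)+\rho_l^{-j}E_j(l)\\
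&+\rho_l^{-(j+1)}E_{j+1}(l)\Big],
\end{align*}
where for $j=h$ the last term in the bracket is replaced by $\rho_l^{-(D-1-h)}$. Multiply by $\rho_k^{-j}$, which is at most $\rho_l^{-j}$, and sum over $k$. The result is
$$
V_j\leq C\rho_{k_0}^{-1}(1+V_{j-1}+V_j)+CV_{j+1}.
$$
Let $V=\max(V_1,\hdots,V_h)$, which is finite. Using these inequalities for $j=h,h-1,\hdots,1$ gives $V\leq C\rho_{k_0}^{-1}(1+V)+C\Sigma$. Since $\rho_{k_0}$ is large, $V\leq C(\rho_{k_0}^{-1}+\Sigma)$. This proves \eqref{run}.
\end{proof}

The predictions for $u$ and $v$ might still come together by chance. We now show that this has probability zero.

\begin{lemma} \label{distinct}
For each outcome $i$, the event $A$ that $p_{iu}(n)-p_{iv}(n)\to0$ has probability zero.
\end{lemma}

\begin{proof}
We use the familiar genealogical description of a P\'olya urn. Trial $n+1$, of type $s$, chooses to be a {\it root} with probability $\alpha_s/M_s(n)$, and it chooses trial $l\leq n$ as its parent with probability $\beta_{sY_l}/M_s(n)$. It also receives a {\it mark}, which is outcome $j$ with probability $\alpha_{js}/\alpha_s$. All choices and marks are independent. The outcome of a root is its mark, and every other trial copies its parent. This reproduces \eqref{rule}.

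{\it Step 1: the descendants of one trial.} Fix a trial $m$ of type $u$ in epoch $k$. Let $\zeta_l$ indicate that trial $l$ is $m$ or a descendant of $m$, and for $n\geq m$ put
$$
z_s(n)=\frac{1}{M_s(n)}\sum_{l\leq n}\beta_{sY_l}\zeta_l.
$$
This process depends only on the choices of the trials after $m$. I claim that, for some $c>0$ and all large $k$, uniformly in $m$,
\begin{equation} \label{family}
\mb P[z_u(n)-z_v(n)\not\to0]\geq c.
\end{equation}

The process $z$ satisfies \eqref{recursion} with $\zeta$ in place of $\xi$, and the conditional mean of $\zeta_{n+1}$ is $z_{Y_{n+1}}(n)$. Initially, $z_v(m)=0$, $z_u(m)\geq c2^{-k}$, and $\|z(m)\|\leq1/N_u(m)\leq3\cdot2^{-k}$. Since $\mb Ez(n)$ is a mean path,
\begin{equation} \label{mean}
\mb Ez_s(n)\leq3\cdot2^{-k} \quad\text{for all } s \text{ and all } n\geq m.
\end{equation}
Let $k'$ be the first epoch with $\min_tw_t(k')\geq2^k\rho_k$, and let $m'=\tau_{k'}$. Each $w_t$ is at least $2^k\rho_k^{-D}$ at epoch $k$ and grows geometrically, so $0<k'-k\leq C\log\rho_k$.

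Up to time $m'$ we write
$$
z_u(m')=z_u(m)+\sum_{l=m}^{m'-1}g_u(l)\big(\zeta_{l+1}-z_u(l)\big).
$$
Let $Z$ be the sum of $z_u(m)$ and the terms with $Y_{l+1}=u$. These terms are martingale differences. By \eqref{gain} and \eqref{mean}, their variances add up to at most $3\cdot2^{-k}/N_u(m)$. Thus
$$
\mb EZ\geq c2^{-k},\qquad \mb EZ^2\leq C4^{-k}.
$$
By \eqref{leak} and \eqref{mean}, the remaining terms have total $L^1$ norm at most $C2^{-k}\rho_k^{-1/2}\log\rho_k$. Taking expectations in the corresponding formula for $v$ gives the same bound for $\mb Ez_v(m')$.

For $n\geq m'$, let $x$ be the mean path with $x(m')=z(m')$. Then
$$
z(n)=x(n)+\sum_{l=m'}^{n-1}W_{n-1}\cdots W_{l+1}\,g(l)\big(\zeta_{l+1}-z_{Y_{l+1}}(l)\big).
$$
By Lemma \ref{separate} and linearity, $|x_s(n)-z_s(m')|\leq\eta_{k'}\|z(m')\|$ for $s\in\{u,v\}$. This has expectation at most $3r\eta_{k'}2^{-k}$. The matrices and the vectors $g(l)$ are deterministic, so the terms of the sum are orthogonal. By \eqref{gain} and \eqref{mean}, each coordinate of the sum has second moment at most
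$$
3\cdot2^{-k}\sum_t\frac{1}{N_t(m')}\leq\frac{C4^{-k}}{\rho_k}.
$$

Altogether, $\sup_{n\geq m'}\mb E|z_u(n)-z_v(n)-Z|=o(2^{-k})$ as $k\to\infty$. The Cauchy--Schwarz inequality gives $\mb P[Z\geq\mb EZ/2]\geq(\mb EZ)^2/(4\mb EZ^2)\geq c$. By Markov's inequality, for large $k$ and with a smaller $c$,
$$
\mb P[z_u(n)-z_v(n)\geq\mb EZ/4]\geq c \quad\text{for all } n\geq m'.
$$
With probability at least $c$, infinitely many of these events occur. This proves \eqref{family}.

{\it Step 2: changing one mark.} Let $\mathcal G_k$ be the $\sigma$-field generated by the choices and marks before epoch $k$. This epoch has at least $c2^k$ trials of type $u$, and each is a root with probability at least $c2^{-k}$. So with probability at least $c$, independently of $\mathcal G_k$, there is a first such root $m$. Conditioning on its position does not affect later choices, so \eqref{family} applies to it.

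Now fix all choices, and all marks except that of $m$. For $n\geq m$,
$$
p_u(n)-p_v(n)=B_n+\xi_m\big(z_u(n)-z_v(n)\big),
$$
where $B_n$ does not depend on the remaining mark. If $z_u(n)-z_v(n)\not\to0$, at most one of the two values of $\xi_m$ leads to $A$. Their probabilities are $\alpha_{iu}/\alpha_u$ and $1-\alpha_{iu}/\alpha_u$, both of which are positive. Hence there is a $c>0$ such that $\mb P[A\mid\mathcal G_k]\leq1-c$ for all large $k$. By L\'evy's zero-one law, $\mb P[A\mid\mathcal G_k]$ converges almost surely to the indicator of $A$. Therefore $\mb P[A]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{negative}]
Fix $i$ and a realization for which Lemma \ref{noise} holds. Suppose that $N_{is}(n)/N_s(n)$ has a limit $\phi_s$ for every type $s$. We show that $A$ occurs. By \eqref{rule},
\begin{equation} \label{mix}
p_s(n)=\sum_t\frac{\beta_{st}N_t(n)}{M_s(n)}\,\phi_t+o(1).
\end{equation}
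Epoch $k$ contains at least a quarter of the trials of type $s$ up to time $\tau_k$. So by Lemma \ref{noise}, the average of the predictions made for the trials of type $s$ in epoch $k$ tends to $\phi_s$.

Let $k$ run through the peaks, and let $d(v,s)=j$ with $1\leq j\leq D-1$. The type $s$ has a neighbor at distance $j-1$ from $v$, and all such neighbors $t$ have $w_t(k)\geq2^k\rho_k^{D-1/2-j}$. Every other $t\sim s$ has $w_t(k)\leq2^k\max(1,\rho_k^{D-3/2-j})$, which is smaller by a factor of at least $\rho_k^{1/2}$. The weights in \eqref{mix} thus concentrate on types at distance $j-1$ from $v$. By induction on $j$, we get $\phi_s=\phi_v$ whenever $d(v,s)\leq D-1$.

Now let $k$ run through the ordinary epochs, and choose $s\sim u$ with $d(v,s)=D-1$. All types other than $u$ and $v$ have $w_t(k)\leq2^k/\rho_k$, so \eqref{mix} becomes
$$
p_s(n)-\phi_v=\frac{\beta_{su}N_u(n)}{M_s(n)}(\phi_u-\phi_v)+o(1).
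$$
The fraction is bounded away from zero, while the average of the left side over the trials of type $s$ in the epoch tends to $\phi_s-\phi_v=0$. Hence $\phi_u=\phi_v$. The sample sizes of the other neighbors of $u$ and $v$ are negligible compared with $N_u$ and $N_v$, respectively, so \eqref{mix} also gives $p_u(n)\to\phi_u$ and $p_v(n)\to\phi_v$. Thus $A$ occurs.

By Lemma \ref{distinct}, there is almost surely a type $s$ for which $N_{is}(n)/N_s(n)$ has no limit. By Lemma \ref{noise}, $p_{is}(n)$ has no limit either.
\end{proof}

\section{Conclusion}

For two mutually analogous types, Huttegger's logic keeps the classical assurance of convergence. Its violations of Reichenbach's axiom are confined to a set that the agent regards as null, since she is certain that the two types have the same limiting frequencies if both are observed infinitely often. Once analogy is intransitive, the assurance depends on a further inductive assumption, which concerns the order in which the evidence arrives. Theorems \ref{positive} and \ref{negative} identify exactly which nondecreasing bounds on the ratios of sample sizes can serve as that assumption. Partial exchangeability requires no such bound, so this is a real cost of making analogies permanent in the way \eqref{rule} does.

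Two questions remain. The criterion says when all orders obeying a given bound are safe, but it does not classify individual orders. And I have considered only mutual analogies. If types are information sources, one source may be relevant to another without the converse holding, and I do not know the corresponding criterion for such directed analogies.

\end{document}
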